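# Sharp Limits on Signal-Aware Scheduling for Remote Estimation of Gaussian Sources over Hybrid Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor that chooses among heterogeneous channels can base its decisions on the realized source trajectory, or only on the age of information and network feedback. We determine how much the first option can be worth. The network may have any number of channels, with arbitrary losses, memory, delays and out-of-order delivery, provided that each packet takes at least one time step and later decisions cannot change its delivery time. The estimator is arbitrary.

For every Gaussian source whose prediction error is subadditive in the horizon, each signal-aware scheduler can be replaced by a signal-blind one with the same traffic statistics and at most $5+2\sqrt6\approx 9.9$ times the mean squared error. If the noise is spread over $\nu$ dimensions at every lag, the factor is $(\sqrt{\nu+2}+\sqrt2)^2/\nu$, which tends to one. For Gauss–Markov sources with nondegenerate noise, a finite factor exists if and only if the spectral radius is at most one. For unstable sources we find the exact law that replaces it, in terms of the eigenvalues. In the scalar case, a network on which signal-aware scheduling keeps the error finite for the parameter $a$ also lets signal-blind scheduling do so for every parameter below $|a|^{1/3}$.

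These constants and exponents are sharp in the worst case over networks, which may constrain the sensor's idle times. If up to $N$ packets in flight can be cancelled, the worst-case factor for a random walk is of order $N$.

## I. Introduction

A remote estimator is only as accurate as the packets it receives allow, and there are two ways to schedule those packets. A *signal-blind* scheduler uses time stamps and network feedback. Its estimation error is a function of the age of information (AoI), for which there is an extensive scheduling theory [2]. A *signal-aware* scheduler also watches the source. It can do better, but it is much harder to design, because the estimator can learn from the packets that do not arrive.

For a first-order source and a single channel, threshold scheduling and Kalman-like estimation are jointly optimal in several models [3], [4]. For integrator sources the benefit of watching the signal is also known. At a given sampling rate, threshold sampling of a Wiener process reduces the error by a factor of 3 [5], and the factor for an $n$-dimensional integrator lies between $1+2/n$ and 3 [6]. The factor 3 also appears at low sampling rates in a queue with random delay [7], and approximately in random access [8]. Each of these comparisons comes from analyzing one particular network.

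Several channels make the problem harder. With two channels, symmetric threshold rules can already be suboptimal [9]. Pan, Bedewy, Sun and Shroff [10] solved the AoI problem for a *hybrid* pair, consisting of a fast Gilbert–Elliott channel and a slow reliable one. Dutta, Singh and Bhatnagar [1] studied signal-aware scheduling of an autoregressive (AR) source over the same pair, with the estimator fixed and one channel in use at a time. Their motivation is that AoI ignores the realized source value.

This leaves open how much is lost by ignoring that value. The question is most pressing when the signal-aware problem cannot be solved, for example when the estimator is also optimized, or when fast packets can overtake slow ones. We answer it in the worst case over all networks in which a packet takes at least one step and its delivery time does not depend on later decisions. The contributions are as follows.

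1. For Gaussian sources with subadditive prediction error, signal-aware scheduling gains at most the factor
$$C_\nu:=\frac{(\sqrt{\nu+2}+\sqrt2)^2}{\nu}\le 5+2\sqrt6,$$
where $\nu\ge1$ is the effective dimension in Assumption 1. The source need not be Markov. The factor is sharp for the $\nu$-dimensional random walk (Theorem 1).

2. For an unstable Gauss–Markov source with nondegenerate noise and eigenvalues $|\mu_1|\ge\dots\ge|\mu_n|$, a finite average error forces a finite average of $b^{2\cdot\mathrm{age}}$ whenever $1<b<\max_k|\mu_1\cdots\mu_k|^{1/(k+2)}$. This fails for every $b$ above that value (Theorem 2).

3. For Gauss–Markov sources with nondegenerate noise, the gain is bounded over all networks exactly when the spectral radius is at most one (Theorem 3).

4. If delivery times may depend on later decisions, and at most $N$ packets are in flight, the bound in item 1 holds with $(2N+1)C_\nu$. Linear growth in $N$ is unavoidable for a random walk (Theorem 4).

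The networks that prove sharpness in items 1–3 constrain the sensor's idle times. On a particular network the gain may be smaller.

The number $5+2\sqrt6$ has a classical origin. For a Wiener source, one instantaneous link and the Kalman-like estimator, item 1 corresponds to the sharp inequality $(3-\sqrt6)^2\,\mathbb E\tau^2\le\mathbb E B_\tau^4$ for bounded Brownian stopping times [11], [12]. Its extremal rules are square-root boundaries [13], and [14] treats Bessel processes. What we add is that the same constant holds with delays, overtaking, non-Markov sources and arbitrary estimators. Our auxiliary function is in the spirit of the dual construction for Root's barrier [15]. Theorem 2 uses volume estimates of the kind found in data-rate theorems [16], and Theorem 3 uses the good-$\lambda$ method [17]. That timing can carry state information, as in Theorem 4, is well known [18].

Section II describes the model, and Section III reduces the comparison to a question about the age process. Section IV contains the main results, Section V applies them to hybrid channels, and Section VI concludes. The technical lemmas are proved in the Appendix.

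*Notations:* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\rho(A)$ for the spectral radius. Also, $\mathbb E[X;E]$ is the expectation of $X$ times the indicator of $E$, and $s\wedge t=\min(s,t)$. Sums over $t<T$ start at $t=0$.

## II. Problem Formulation

### A. System Model

Let $w(0),w(1),\dots$ be independent standard Gaussian vectors. The source is
$$x(t)=\sum_{k=0}^tG_{t-k}\,w(k)\in\mathbb R^n,$$
where the $G_k$ are deterministic matrices and $G_0\neq0$. Define the prediction from time $s$ and the $j$-step prediction error by
$$\bar x(t\mid s):=\sum_{k=0}^sG_{t-k}\,w(k),\qquad f(j):=\sum_{k=0}^{j-1}\|G_k\|_F^2 .$$

A *Gauss–Markov source* is the special case
$$x(t)=Ax(t-1)+\Sigma^{1/2}w(t),\qquad x(-1)=0,\qquad \Sigma\succ0,$$
in which $G_k=A^k\Sigma^{1/2}$. The scalar AR source with parameter $a$ has $A=a$ and $\Sigma=1$.

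All channel states, losses and other randomness of the network are collected in a random element $\xi$, independent of the source. At time $t$ the sensor takes an action $u(t)$. The following are measurable functions of $(\xi,u(0),\dots,u(t))$:

- the delivery time $D(t)\in\{t+1,t+2,\dots\}\cup\{\infty\}$ of the packet stamped $t$, where $\infty$ means that it is lost or not sent;
- the energy cost $\lambda(t)\ge0$;
- the feedback available to the sensor at time $t+1$.

If a packet is sent over several channels, $D(t)$ is the arrival time of its first copy. We do not assume that $D(t)$ is monotone in $t$.

A *scheduler* chooses $u(t)$ from $w(0),\dots,w(t)$, the past feedback, and an independent random seed $\zeta$. It is *signal-blind* if it does not use $w$. A network may also impose constraints on the joint law of $(\xi,u(0),u(1),\dots)$, such as rate or power budgets. A scheduler that meets them is *admissible*.

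Put $D(-1):=0$. The newest delivered stamp and the age are
$$S(t):=\max\{s\ge-1:D(s)\le t\},\qquad \alpha(t):=t-S(t)\ge1 .$$

The packet stamped $s$ contains $w(0),\dots,w(s)$. The estimate $\hat x(t)$ is any measurable function of $\xi$, $\zeta$, the packets delivered by time $t$, and their delivery times. Giving the estimator this much information only strengthens our lower bounds on its error $\Delta(t):=x(t)-\hat x(t)$.

The *Kalman-like estimator* is $\bar x(t\mid S(t))$. For a Gauss–Markov source it equals $A^{\alpha(t)}x(S(t))$, so it needs only the newest sample.

Let $\mathcal F_s:=\sigma(\xi,\zeta,w(0),\dots,w(s))$ for $s\ge-1$. The inequalities between age and error use only two properties of the model.

- **P1)** $D(s)$ is $\mathcal F_s$-measurable, and $D(s)\ge s+1$.
- **P2)** For $-1\le s<t$, there is an $\mathcal F_s$-measurable vector $m(s,t)$ such that $\hat x(t)=m(s,t)$ on $\{S(t)\le s\}$.

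To obtain $m(s,t)$, apply the estimator to those packets with stamps at most $s$ that are delivered by time $t$.

### B. Optimization Problem

The average cost of a scheduler and an estimator is
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\big[|\Delta(t)|^2+\lambda(t)\big].$$
Let $J^{\rm sig}$ be its infimum over all admissible schedulers and all estimators. Let $J^{\rm age}$ be the same infimum restricted to signal-blind schedulers. Since $\hat x(t)$ is $\mathcal F_{t-1}$-measurable, $J^{\rm age}\ge J^{\rm sig}\ge f(1)>0$.

The *worst-case gain* of a source is
$$\Gamma:=\sup\frac{J^{\rm age}}{J^{\rm sig}},$$
where the supremum is over all networks with $J^{\rm sig}<\infty$.

## III. Reduction to the Age Process

We first show that an inequality between age and error gives an upper bound on $\Gamma$. We then construct the networks used for lower bounds.

### A. Signal-Blind Schedulers

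**Lemma 1.** Under a signal-blind scheduler, the Kalman-like estimator is optimal and has $\mathbb E|\Delta(t)|^2=\mathbb Ef(\alpha(t))$. For every scheduler $\pi$, there is a signal-blind scheduler $\pi^\circ$ under which $(\xi,u(0),u(1),\dots)$ has the same law.

*Proof.* Under a signal-blind scheduler, $S(t)$ is $\mathcal F_{-1}$-measurable. The vector $x(t)-\bar x(t\mid s)$ is centered, is independent of $\mathcal F_s$, and has second moment $f(t-s)$. The first claim now follows from P2. To construct $\pi^\circ$, append an independent copy of $w$ to the seed, and run $\pi$ on that copy. The packets still carry the true source. ∎

Thus $\pi^\circ$ has the same age statistics and energy costs as $\pi$, and it is admissible whenever $\pi$ is. Consequently, $\Gamma\le C$ if $C\ge1$ and every network, scheduler and estimator satisfy
$$\sum_{t<T}\mathbb Ef(\alpha(t))\le C\sum_{t<T}\mathbb E|\Delta(t)|^2\qquad\text{for all }T. \tag{1}$$

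### B. A Link with Idle-Time Constraints

For a Gauss–Markov source, let $v_1,v_2,\dots$ be independent $\mathcal N(0,\Sigma)$ vectors, and put $Z_k:=\sum_{i=1}^kA^{k-i}v_i$. This is the open-loop error $k$ steps after a sample.

**Lemma 2.** Let $\tau\ge1$ be a possibly randomized stopping time of $(Z_k)$ such that $\mathbb E\tau$ and $\mathbb E\sum_{k=1}^\tau|Z_k|^2$ are finite. There is a network with no energy cost on which
$$J^{\rm sig}\le\frac{\mathbb E\sum_{k=1}^\tau|Z_k|^2}{\mathbb E\tau},$$
and on which every admissible scheduler satisfies
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\phi(\alpha(t))\ge\frac{\mathbb E\sum_{k=1}^\tau\phi(k)}{\mathbb E\tau}$$
for every nondecreasing $\phi\ge0$.

*Proof.* Take one reliable link with unit delay. Call a scheduler admissible if
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb P(\alpha(t)\ge j)\ge\frac{\mathbb E(\tau-j+1)^+}{\mathbb E\tau}\qquad\text{for all }j\ge1 .$$
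The second claim follows by writing $\phi$ as the sum of its increments and applying Fatou's lemma.

For the first claim, use the Kalman-like estimator. After a transmission at time $s$, starting with $s=-1$, the ages at times $s+1,s+2,\dots$ are $1,2,\dots$, and the errors form a fresh copy of $(Z_k)$. Transmit again at time $s+\tau$. By the renewal reward theorem, this scheduler is admissible and has the stated cost. ∎

## IV. Main Results

### A. Analysis of Sources with Subadditive Prediction Error

**Assumption 1.** The prediction error satisfies $f(i+j)\le f(i)+f(j)$ for all $i,j$. The integer $\nu\ge1$ satisfies $\nu\|G_k\|^2\le\|G_k\|_F^2$ for all $k$.

**Remark 1.** The choice $\nu=1$ is always allowed. Subadditivity holds whenever $\|G_k\|_F$ is nonincreasing, and hence for Gauss–Markov sources with $\|A\|\le1$. For $A=aI_n$, $\Sigma=I_n$ and $|a|\le1$, one may take $\nu=n$.

**Theorem 1.**

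1. Under Assumption 1, inequality (1) holds with $C=C_\nu$ for every network, scheduler and estimator. In particular, $J^{\rm age}\le C_\nu J^{\rm sig}$.
2. For the random walk with $A=\Sigma=I_\nu$, we have $\Gamma=C_\nu$.

*Proof.* 1) We bound the error at each time separately, allowing a penalty for each delivered packet. We then charge all the penalties to the age. Let $g,\ell,\kappa,\Lambda$ be as in Lemma 3.

Fix $t$. The stamps delivered by time $t$ form the set
$$\mathcal C_t:=\{s\ge-1:D(s)\le t\}=\{-1=s_0<s_1<\dots<s_J=S(t)\}.$$
Define
$$P_t:=\sum_{j=1}^Jf(t-s_{j-1})\,\ell\Big(1-\frac{f(t-s_j)}{f(t-s_{j-1})}\Big). \tag{2}$$

Fix also $s\in\{-1,\dots,t-1\}$. For $s\le k\le t$, let
$$X_k:=\sqrt{\frac{\nu}{f(t-s)}}\,\big(\bar x(t\mid k)-m(s,t)\big),\qquad r_k:=1-\frac{f(t-k)}{f(t-s)} .$$
Then $r_s=0$ and $r_t=1$. The increment $X_k-X_{k-1}$ is centered Gaussian and independent of $\mathcal F_{k-1}$. Its covariance $\nu G_{t-k}G_{t-k}^{T}/f(t-s)$ has trace $\nu(r_k-r_{k-1})$. By Assumption 1, its norm is at most $r_k-r_{k-1}$. Hence, by Lemma 3(a) and (b), $g(|X_k|^2,r_k)$ is a bounded submartingale that starts at $\kappa$.

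Let $\sigma$ be the first element of $\mathcal C_t$ after $s$, with $\sigma:=t$ if there is none. By P1, $\sigma$ is a stopping time and $\{s\in\mathcal C_t\}\in\mathcal F_s$. Moreover,
$$\{s\in\mathcal C_t,\ \sigma=t\}=\{S(t)=s\},$$
and on this event P2 gives $|X_t|^2=\nu|\Delta(t)|^2/f(t-s)$. Optional stopping and Lemma 3(a) yield
$$\kappa\,\mathbb P(s\in\mathcal C_t)\le\frac{\nu}{f(t-s)}\mathbb E\big[|\Delta(t)|^2;S(t)=s\big]+\mathbb E\big[\kappa+\ell(r_\sigma);\,s\in\mathcal C_t,\ \sigma<t\big].$$
Subtract $\kappa\,\mathbb P(s\in\mathcal C_t,\sigma<t)$, multiply by $f(t-s)$, and sum over $s$. This gives
$$\kappa\,\mathbb Ef(\alpha(t))\le\nu\,\mathbb E|\Delta(t)|^2+\mathbb EP_t .$$

By Lemma 4, $\sum_{t<T}P_t\le\Lambda\sum_{t<T}f(\alpha(t))$ on every sample path. Both sides are bounded for fixed $T$. Therefore
$$(\kappa-\Lambda)\sum_{t<T}\mathbb Ef(\alpha(t))\le\nu\sum_{t<T}\mathbb E|\Delta(t)|^2 .$$
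Lemma 3(c) states that $\kappa-\Lambda=\nu/C_\nu$, which proves part 1.

2) Here $f(k)=\nu k$, and part 1 gives $\Gamma\le C_\nu$. By Lemma 2, every bounded randomized stopping time $\tau\ge1$ satisfies
$$\Gamma\ge\frac{\nu\,\mathbb E\sum_{k=1}^\tau k}{\mathbb E\sum_{k=1}^\tau|Z_k|^2}.$$
By Lemma 5, the right side can be made arbitrarily close to $C_\nu$. ∎

**Remark 2.** One power budget is enough for part 2. If $\tau\le L$, replace the constraints of Lemma 2 by a bound on the average of $(L-\alpha(t))^+$, set at its value under the renewal scheduler. Since $\alpha\ge L-(L-\alpha)^+$, this forces the same lower bound on the mean age. It describes a radio whose power consumption decays linearly after each transmission.

### B. Analysis of Gauss–Markov Sources

Let $\mu_1,\dots,\mu_n$ be the eigenvalues of $A$, listed with multiplicity in order of decreasing modulus. When $\rho(A)>1$, define
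$$b^\star:=\max_{1\le k\le n}|\mu_1\cdots\mu_k|^{1/(k+2)} .$$
Then $1<b^\star<\rho(A)$. For a scalar source, $b^\star=|a|^{1/3}$.

**Theorem 2.** Consider a Gauss–Markov source with $\rho(A)>1$.

1. Let $1<b<b^\star$. There is a constant $K=K(A,\Sigma,b)$ such that every network, scheduler and estimator satisfy
$$\mathbb E\,b^{2\alpha(t)}\le K\big(1+\mathbb E|\Delta(t)|^2\big)\qquad\text{for all }t.$$
Hence, if $J^{\rm sig}<\infty$ for this source, then $J^{\rm age}<\infty$ on the same network for the scalar AR source with parameter $b$.
2. Let $b>b^\star$. There is a network on which $J^{\rm sig}<\infty$ for this source, while every admissible scheduler has $T^{-1}\sum_{t<T}\mathbb E\,b^{2\alpha(t)}\to\infty$. On this network, $J^{\rm age}=\infty$ for the scalar AR source with parameter $b$.

*Proof.* For $b>1$, put
$$M(b):=\prod_{i=1}^n\max\{1,|\mu_i|/b\}=\max_{0\le k\le n}|\mu_1\cdots\mu_k|\,b^{-k}. \tag{3}$$
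This function is continuous. It satisfies $M(b)>b^2$ for $b<b^\star$, and $M(b^\star)=(b^\star)^2$.

1) Let $1\le j\le t+1$. On $\{\alpha(t)\ge j\}$, P2 gives $\hat x(t)=m(t-j,t)$. Conditionally on $\mathcal F_{t-j}$, the vector $x(t)-m(t-j,t)$ is distributed as a translate of $Z_j$. By Lemma 6(a),
$$\mathbb P(\alpha(t)\ge j)\le\mathbb P(|\Delta(t)|>b^j)+K_1M(b)^{-j}.$$
Multiplying by $b^{2j}$ and summing gives
$$\mathbb E\,b^{2\alpha(t)}\le\frac{\mathbb E|\Delta(t)|^2}{1-b^{-2}}+K_1\sum_{j\ge1}\Big(\frac{b^2}{M(b)}\Big)^j,$$
and the series converges. The scalar source with parameter $b$ has $j$-step prediction error $(b^{2j}-1)/(b^2-1)$. The last claim therefore follows by using the scheduler $\pi^\circ$ of Lemma 1 for that source.

2) Choose $\beta\in(1,b^\star)$, different from every $|\mu_i|$, and so close to $b^\star$ that $M(\beta)\le b^2$. Let
$$\tau:=\min\{k\ge1:|Z_k|>L\beta^k\},$$
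with $L$ as in Lemma 6(b). By both parts of that lemma, there are positive constants with
$$K_2M(\beta)^{-j}\le\mathbb P(\tau>j)\le K_1M(\beta)^{-j}.$$
In particular, $\mathbb E\tau<\infty$. On $\{\tau\ge k\}$ we have $|Z_{k-1}|\le L\beta^{k-1}$, so
$$\mathbb E\big[|Z_k|^2;\tau\ge k\big]\le\big(\|A\|^2L^2\beta^{2k-2}+\operatorname{tr}\Sigma\big)\,\mathbb P(\tau\ge k).$$
These terms are summable because $M(\beta)>\beta^2$. On the other hand, $M(\beta)\le b^2$ implies
$$\mathbb E\sum_{k=1}^\tau b^{2k}=\sum_{k\ge1}b^{2k}\,\mathbb P(\tau\ge k)=\infty .$$
Lemma 2 now supplies the network. ∎

**Theorem 3.** A Gauss–Markov source has $\Gamma<\infty$ if and only if $\rho(A)\le1$. If $\rho(A)>1$, there is a network with $J^{\rm sig}<\infty$ and $J^{\rm age}=\infty$.

*Proof.* If $\rho(A)<1$, then $f(j)$ stays between two positive constants for $j\ge1$. If $\rho(A)=1$, let $q$ be the size of the largest Jordan block whose eigenvalue has modulus one. Then $\|A^k\|$ is of exact order $(k+1)^{q-1}$, and since $\Sigma\succ0$, $f(j)$ is of exact order $j^{2q-1}$. In both cases $\sup_{j\ge1}f(2j)/f(j)<\infty$, and Lemma 7 gives (1) with a finite constant.

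If $\rho(A)>1$, then $f(j)\ge\lambda_{\min}(\Sigma)\rho(A)^{2j-2}$. Apply part 2 of Theorem 2 with $b=\rho(A)$, and then Lemma 1. ∎

### C. Intuition Behind $C_\nu$ and $b^\star$

Under a rate constraint, a constant threshold is best for a Wiener source, and it gives the factor 3. A general network can instead reward long silences. The sensor then uses a threshold that grows like the square root of the age. It ends most silences early and keeps those in which the error happens to stay small. A signal-blind scheduler must produce its long silences without this selection. Lemma 4 shows that overlapping packets offer no stronger selection, because the penalty $\ell$ is convex.

For an unstable scalar source, the error stays below a multiple of $b^j$ up to age $j$ with probability of order $(b/|a|)^j$. The squared error at that age is at most of order $b^{2j}$. The product is summable when $b^3<|a|$, which explains the cube root. With $k$ modes faster than $b$, the condition becomes $b^{k+2}<|\mu_1\cdots\mu_k|$.

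### D. Networks with Packet Cancellation

Preemptive servers violate P1. To include them, we now allow $D(s)\ge s+1$ to depend on later actions. We require only that the event $\{D(s)=t\}$ is determined by $(\xi,u(0),\dots,u(t-1))$. Lemma 1 remains valid. We say that *at most $N$ packets are in flight* if, for each $t\ge0$, at most $N$ stamps $s$ satisfy $s\le t<D(s)<\infty$.

**Theorem 4.** Consider such networks with at most $N\ge1$ packets in flight.

1. Under Assumption 1, inequality (1) holds with $C=(2N+1)C_\nu$.
2. For the scalar random walk, one such network has $J^{\rm age}/J^{\rm sig}\ge N/K_0$, where $K_0$ is an absolute constant.

*Proof.* 1) Let $0=d_0<d_1<\cdots$ be the distinct finite values of $D(s)$, $s\ge-1$. Set $D'(s):=s+1$ if $s+1$ is one of these values, and $D'(s):=\infty$ otherwise. Everything received by time $s+1$ is $\mathcal F_s$-measurable, so $D'$ and the given estimator satisfy P1 and P2. The proof of Theorem 1 thus gives (1), with constant $C_\nu$, for the age
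$$\alpha'(t)=t-d_k+1,\qquad d_k\le t<d_{k+1}.$$

It remains to compare $\alpha$ with $\alpha'$. For $d_k<T$, let $L_k:=(d_{k+1}\wedge T)-d_k$. If $k\ge N$, at least one of the packets delivered at $d_{k-N},\dots,d_k$ has stamp at least $d_{k-N}$. This is immediate for $k=N$. For $k>N$, the contrary would put $N+1$ packets in flight at time $d_{k-N}-1$. If $k<N$, we use $S(t)\ge-1$. In all cases,
$$\alpha(t)\le\alpha'(t)+\sum_{i=1}^{N\wedge k}L_{k-i}\qquad(d_k\le t<d_{k+1}\wedge T).$$

For each $i$, the rearrangement inequality gives $\sum_{k\ge i}L_kf(L_{k-i})\le\sum_kL_kf(L_k)$. Subadditivity gives
$$Lf(L)\le\sum_{j=1}^L\big(f(j)+f(L-j)\big)\le2\sum_{j=1}^Lf(j).$$
Since $\sum_k\sum_{j=1}^{L_k}f(j)=\sum_{t<T}f(\alpha'(t))$, one more use of subadditivity yields
$$\sum_{t<T}f(\alpha(t))\le(2N+1)\sum_{t<T}f(\alpha'(t)).$$

2) A packet enters a cost-free channel with delay $N$ at every step. At time $t$, the sensor may cancel the packet due at time $t+1$. The age is eventually at least $N$, so $J^{\rm age}\ge N$.

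From time $N-1$ on, a signal-aware sensor can use cancellation to convey the sign of $\Delta(t)$. Let $\hat x(t)=0$ for $t<N$, and afterwards let $\hat x(t+1)=\hat x(t)+\operatorname{sgn}\Delta(t)$. Then
$$\mathbb E\big[|\Delta(t+1)|^3\mid\Delta(t)=z\big]=|z|^3-3z^2+O(1+|z|)\le|z|^3-z^2+K_0 .$$
Taking expectations and summing over $t$ gives $J^{\rm sig}\le K_0$. ∎

## V. Consequences for Hybrid Channels

The model of [1] is a network in the sense of Section II. Here $\xi$ is the Gilbert–Elliott state process $c(\cdot)$. The fast channel gives $D(t)=t+1$ if $c(t)=1$, and $D(t)=\infty$ otherwise. The slow channel gives $D(t)=t+d$ and blocks further transmissions until then.

Let $|a|\le1$. The signal-blind problem is a countable-state Markov decision process, whose state consists of the age, the remaining time on the slow channel, and the last channel state. By Theorem 1, its optimal cost is within the factor $5+2\sqrt6$ of the joint optimum over signal-aware schedulers and all estimators. This holds for all channel parameters and energy prices. For $a=1$ and zero energy price, the age-optimal policy of [10] has this guarantee.

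The bound also holds when both channels are used at once, or when more channels are added. For vector sources it improves with $\nu$, since $C_\nu=1+\sqrt{8/\nu}+O(1/\nu)$.

| $\nu$ | 1 | 2 | 6 | 16 | 96 |
|---|---|---|---|---|---|
| $C_\nu$ | $5+2\sqrt6$ | $3+2\sqrt2$ | $3$ | $2$ | $4/3$ |

Finally, let several independent sources satisfying Assumption 1 share a network, under a scheduler that may observe all of them. Suppose that each estimator receives only the packets addressed to it. After stacking the noises into $w$, Theorem 1 applies to each source separately. The single scheduler $\pi^\circ$ then meets the bound for all sources at once, whatever their number.

## VI. Conclusion

We have determined the worst-case value of watching a Gaussian source when scheduling packets whose delivery times do not depend on later decisions. Under Assumption 1 it is at most the factor $C_\nu$, with equality for random walks, so age-based scheduling becomes asymptotically optimal as $\nu$ grows. For unstable Gauss–Markov sources, watching the source can decide whether the error is finite, and $b^\star$ gives the exact extent of this effect. We have not treated the boundary case $b=b^\star$, or determined the best constant for the particular two-channel model of [1].

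## Appendix

For an integer $\nu\ge1$, let $\theta:=\nu+2-\sqrt{2(\nu+2)}\in(0,\nu)$. Direct calculation gives
$$\frac{\theta(\nu-\theta)}{\nu+2-\theta}=(\sqrt{\nu+2}-\sqrt2)^2=\frac{\nu}{C_\nu}. \tag{4}$$

**Lemma 3.** There are a constant $\kappa>0$, a bounded continuous function $g$ on $[0,\infty)\times[0,1]$, and a continuous, convex, nondecreasing function $\ell$ on $[0,1]$ that is smooth on $(0,1)$ and has $\ell(0)=0$, with the following properties.

(a) $g(y,0)=\kappa$, $\;g(y,1)\le y$, and $g(y,r)\le\kappa+\ell(r)$.

(b) Let $0\le r\le r'\le1$ and $v\in\mathbb R^n$. Let $\eta\sim\mathcal N(0,W)$, where $\operatorname{tr}W=\nu(r'-r)$ and $\|W\|\le r'-r$. Then $\mathbb Eg(|v+\eta|^2,r')\ge g(|v|^2,r)$.

(c) $\Lambda:=2\int_0^1\ell(r)r^{-3}\,dr=\kappa-\nu/C_\nu$.

*Proof.* **Step 1 (a survival probability).** Let $B$ be a standard Brownian motion in $\mathbb R^{\nu+2}$. For $z\in[0,\theta]$, choose $v$ with $|v|^2=z$, and put
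$$\varsigma:=\inf\{u\ge0:|v+B_u|^2\ge\theta(1+u)\},\qquad Q(z,s):=\mathbb P(\varsigma>e^s-1).$$
Thus $Q(z,s)$ is the probability that the Ornstein–Uhlenbeck process $e^{-s/2}(v+B_{e^s-1})$ stays in the open ball of radius $\sqrt\theta$ up to time $s$.

By standard regularity for the parabolic Dirichlet problem, this probability is smooth on the closed ball for $s>0$. A smooth radial function is a smooth function of $|v|^2$. Hence $Q$ is smooth on $[0,\theta]\times(0,\infty)$, and
$$Q_s=2zQ_{zz}+(\nu+2-z)Q_z,\qquad Q(\theta,s)=0,\qquad Q(z,0+)=1\quad(z<\theta). \tag{5}$$
The function $Q$ is nonincreasing in $s$. It is also nonincreasing in $z$, as one sees by running two copies of the one-dimensional diffusion $|v+B|^2$ until they meet.

Optional stopping gives
$$z+(\nu+2)\,\mathbb E(\varsigma\wedge u)=\mathbb E|v+B_{\varsigma\wedge u}|^2\le\theta\big(1+\mathbb E(\varsigma\wedge u)\big).$$
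Since $\theta<\nu+2$, it follows that $\mathbb E\varsigma<\infty$. As $u\to\infty$, dominated convergence turns the inequality into an equality. Therefore
$$\int_0^\infty e^sQ(z,s)\,ds=\mathbb E\varsigma=\frac{\theta-z}{\nu+2-\theta}. \tag{6}$$

**Step 2 (construction).** Let $p$ be the probability density on $[0,\theta]$ proportional to $z^{\nu/2-1}e^{-z/2}$. Let $\Pi$ be its distribution function and $\kappa$ its mean. Put $\mathcal L\phi:=2z\phi''+(\nu-z)\phi'$. Since $p\,\mathcal L\phi=(2zp\phi')'$, every smooth $\phi$ satisfies
$$\int\mathcal L\phi\,d\Pi=0\qquad\text{if }\phi'(\theta)=0. \tag{7}$$
Define
$$\ell(e^{-s}):=e^{-s}\int_0^\theta Q(z,s)\Pi(z)\,dz,\qquad h(z,s):=\kappa+\ell(e^{-s})-e^{-s}\int_z^\theta Q(z',s)\,dz',$$
$$g(y,r):=h\big((y/r)\wedge\theta,\ \log(1/r)\big)\qquad(0<r\le1).$$

We have $0\le\ell(r)\le\theta r$ and $|g(y,r)-\kappa|\le\theta r$. Both functions therefore extend continuously to $r=0$, with $\ell(0)=0$ and $g(y,0)=\kappa$. By bounded convergence they are also continuous at $r=1$, where $\ell(1)=\theta-\kappa$ and $g(y,1)=y\wedge\theta$. Since $Q\ge0$, we have $g\le\kappa+\ell$. This proves (a).

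Next, $h_z=e^{-s}Q$, and Fubini's theorem gives $\int h(z,s)\,d\Pi(z)=\kappa$. By (5),
$$\partial_z\mathcal Lh=e^{-s}(Q_s-Q)=\partial_zh_s .$$
So $h_s-\mathcal Lh$ does not depend on $z$. Its $\Pi$-mean is zero by (7), and hence $h_s=\mathcal Lh$.

Evaluating this identity at $z=\theta$ gives
$$\ell'(e^{-s})=-2\theta\,Q_z(\theta,s)=2\theta\lim_{z\uparrow\theta}\frac{Q(z,s)}{\theta-z}.$$
The right side is nonnegative and nonincreasing in $s$. Thus $\ell$ is nondecreasing and convex.

**Step 3 (proof of (b)).** For $0<r<1$, the function $g$ is continuously differentiable, because $h_z(\theta,s)=0$. Its derivative $g_y$ equals $Q(y/r,\log(1/r))$ for $y\le\theta r$ and vanishes beyond. So $g$ is concave in $y$. From $h_s=\mathcal Lh$,
$$g_r+\nu g_y+2yg_{yy}=\begin{cases}0,&y<\theta r,\\ \ell'(r)\ge0,&y>\theta r.\end{cases} \tag{8}$$

Suppose first that $0<r<r'<1$. Let $W_0:=W/(r'-r)$, and let $B$ now be a standard Brownian motion in $\mathbb R^n$. Put $X_u:=v+W_0^{1/2}B_{u-r}$ and $Y_u:=|X_u|^2$. Itô's formula gives
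$$\mathbb Eg(Y_{r'},r')-g(|v|^2,r)=\mathbb E\int_r^{r'}\big(g_r+\nu g_y+2X_u^TW_0X_u\,g_{yy}\big)(Y_u,u)\,du .$$
To justify it across the line $y=\theta u$, mollify $g$ in $y$ and pass to the limit. The derivatives involved are bounded for $u\in[r,r']$, and $\mathbb P(Y_u=\theta u)=0$ for $u>r$.

Since $X_u^TW_0X_u\le Y_u$ and $g_{yy}\le0$, the integrand is nonnegative by (8). The cases $r=0$ and $r'=1$ follow by bounded convergence, and the case $r=r'$ is trivial.

**Step 4 (proof of (c)).** By the substitution $r=e^{-s}$ and (6),
$$\Lambda=\frac{2\int_0^\theta(\theta-z)\Pi(z)\,dz}{\nu+2-\theta}=\frac{\int(\theta-z)^2\,d\Pi}{\nu+2-\theta}.$$
Applying (7) to $\phi(z)=(\theta-z)^2$ gives
$$\int(\theta-z)^2\,d\Pi=(\nu+2-\theta)\kappa-\theta(\nu-\theta).$$
Now (c) follows from (4). ∎

**Lemma 4.** Let $f$ be subadditive. For any delivery times $D(s)\ge s+1$, the penalties (2) satisfy
$$\sum_{t<T}P_t\le\Lambda\sum_{t<T}f(\alpha(t)).$$

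*Proof.* For $k\ge0$, let $R_k:=\min_{s\ge k}D(s)-k\in\{1,2,\dots,\infty\}$. This is the time that $w(k)$ takes to reach the estimator: $S(t)\ge k$ if and only if $t\ge k+R_k$. Write
$$f(\alpha(t))=\sum_{k=S(t)+1}^t\big(f(t-k+1)-f(t-k)\big).$$
Exchanging the order of summation gives
$$\sum_{t<T}f(\alpha(t))=\sum_{k=0}^{T-1}f\big(R_k\wedge(T-k)\big). \tag{9}$$

On $(0,1)$, let $\psi(r):=\ell(r)+(1-r)\ell'(r)$. This function is nonnegative, and it is nondecreasing because $\psi'=(1-r)\ell''$. For $v>c>0$,
$$\frac{d}{dv}\big[v\,\ell(1-c/v)\big]=\psi(1-c/v). \tag{10}$$
Using $r^{-2}-r^{-1}=\int_r^1(2u^{-3}-u^{-2})\,du$ and Tonelli's theorem, we also get
$$\int_c^\infty\psi(c/v)\,dv=c\int_0^1\psi(r)r^{-2}\,dr=c\Lambda. \tag{11}$$

For $0\le k\le S(t)$, let $s^+=s^+(k,t)$ be the smallest element of $\mathcal C_t$ that is at least $k$. Express each term of (2) as an integral by (10), and split its range at the values of $f$. This gives
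$$P_t=\sum_{k=0}^{S(t)}\int_{f(t-k)}^{f(t-k+1)}\psi\Big(\frac{v-f(t-s^+)}{v}\Big)\,dv .$$

A stamp that attains the minimum in the definition of $R_k$ belongs to $\mathcal C_t$. It is at most $k+R_k-1$, because each packet takes at least one step. Hence $s^+\le k+R_k-1$. For $v$ in the range of integration, subadditivity gives
$$v-f(t-s^+)\le f(t-k+1)-f(t-s^+)\le f(s^+-k+1)\le f(R_k)\le v .$$
So the integrand is at most $\psi(f(R_k)/v)$.

Fix $k$ and sum over $t\ge k+R_k$. The ranges of integration have disjoint interiors and lie in $[f(R_k),\infty)$. By (11), their total contribution is at most $\Lambda f(R_k)$. Only indices with $k+R_k<T$ contribute to $\sum_{t<T}P_t$, and for these the term in (9) is $f(R_k)$. ∎

**Lemma 5.** Let $(Z_k)$ be the standard Gaussian random walk in $\mathbb R^\nu$. There are bounded randomized stopping times $\tau\ge1$ for which $\nu\,\mathbb E\sum_{k=1}^\tau k\big/\mathbb E\sum_{k=1}^\tau|Z_k|^2$ is arbitrarily close to $C_\nu$.

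*Proof.* We use the square-root boundary of [11]–[14]. Let $B$ be a standard Brownian motion in $\mathbb R^\nu$, and let $Y:=|B|^2$. For $N>1$, put
$$\varsigma:=\inf\{u\ge1:Y_u\ge\theta u\},\qquad\sigma:=\varsigma\wedge N .$$
Itô's formula and (4) give
$$\mathbb E(Y_\sigma-\theta\sigma)^2=2(\nu+2-\theta)\,\mathbb E\int_0^\sigma\Big(Y_u-\frac{\nu u}{C_\nu}\Big)du. \tag{12}$$

Let $\theta':=\nu+2+\sqrt{2(\nu+2)}$. The process
$$H_u:=(\theta u-Y_u)(\theta'u-Y_u)=Y_u^2-2(\nu+2)uY_u+\nu(\nu+2)u^2$$
is a martingale. Hence
$$\mathbb E[H_\sigma;\varsigma>1]=\mathbb E[H_1;Y_1<\theta]=:h_0>0 .$$
On $\{\varsigma>1\}$ we have $(Y_\sigma-\theta\sigma)^2\le H_\sigma$. So the left side of (12) is at most $h_0+\mathbb E(Y_1-\theta)^2$, for every $N$.

Moreover, $H_\sigma=0$ on $\{1<\varsigma\le N\}$, and $H_\sigma\le\theta\theta'N^2$ on $\{\varsigma>N\}$. Thus $\mathbb P(\varsigma>N)\ge h_0/(\theta\theta'N^2)$, and so $\mathbb E\varsigma^2=\infty$. It follows from (12) that
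$$\frac{\nu\,\mathbb E\int_0^\sigma u\,du}{\mathbb E\int_0^\sigma Y_u\,du}\longrightarrow C_\nu\qquad(N\to\infty).$$

Now fix $N$. For an integer $L$, realize the walk as $Z_k=\sqrt L\,B_{k/L}$, and let $\tau:=\lceil L\sigma\rceil$. This is a randomized stopping time of the walk, with the intervening Brownian bridges as the randomization. As $L\to\infty$, dominated convergence gives
$$L^{-2}\,\mathbb E\sum_{k=1}^\tau k\to\mathbb E\int_0^\sigma u\,du,\qquad L^{-2}\,\mathbb E\sum_{k=1}^\tau|Z_k|^2\to\mathbb E\int_0^\sigma Y_u\,du .$$
The lemma follows by taking first $N$ and then $L$ large. ∎

**Lemma 6.** Let $1<\beta<\rho(A)$, let $(Z_k)$ be as in Section III-B, and let $M$ be as in (3).

(a) For every $L>0$ there is $K_1$ such that $\mathbb P(|Z_j-z|\le L\beta^j)\le K_1M(\beta)^{-j}$ for all $j\ge1$ and $z\in\mathbb R^n$.

(b) If $\beta\neq|\mu_i|$ for all $i$, there are $L,K_2>0$ such that, for all $j\ge1$,
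$$\mathbb P\big(|Z_k|\le L\beta^k\text{ for }1\le k\le j\big)\ge K_2M(\beta)^{-j}.$$

*Proof.* Let $q$ be the number of eigenvalues with modulus greater than $\beta$. Then $M(\beta)=|\mu_1\cdots\mu_q|\beta^{-q}$.

(a) The covariance of $Z_j$ dominates $\lambda_{\min}(\Sigma)A^{j-1}(A^{j-1})^T$. By Weyl's inequality, the product of the $q$ largest singular values of $A^{j-1}$ is at least $|\mu_1\cdots\mu_q|^{j-1}$. Project $Z_j$ onto the $q$ leading eigenvectors of its covariance, and bound the resulting density by its maximum. The probability is at most
$$\frac{(2L\beta^j)^q}{\big(2\pi\lambda_{\min}(\Sigma)\big)^{q/2}\,|\mu_1\cdots\mu_q|^{j-1}},$$
which is a constant times $M(\beta)^{-j}$.

(b) Write $\mathbb R^n=V_+\oplus V_-$, where $V_+$ and $V_-$ are the invariant subspaces of the eigenvalues with modulus above and below $\beta$. Let $P_\pm$ be the associated projections, and let $A_+$ be the restriction of $A$ to $V_+$. Below, $C$ denotes constants that do not depend on $j$ or $k$. We have
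$$\|A_+^{-k}\|\le C\beta^{-k},\qquad\|A^kP_-\|\le C\beta^k .$$

The event $E:=\{|v_i|\le i\text{ for all }i\ge2\}$ has positive probability. On $E$, the series $U:=\sum_{i\ge2}A_+^{1-i}P_+v_i$ converges and $|U|\le C$. Put $Y:=P_+v_1+U$, and let
$$E_j:=E\cap\big\{|P_-v_1|\le1,\ |A_+^{j-1}Y|\le\beta^j\big\}.$$
On $E_j$, for $1\le k\le j$, we have $|A_+^{k-1}Y|\le\|A_+^{k-j}\|\beta^j\le C\beta^k$. Also,
$$Z_k=A_+^{k-1}Y-\sum_{i>k}A_+^{k-i}P_+v_i+\sum_{i\le k}A^{k-i}P_-v_i .$$
The two sums together have norm at most $C\sum_{i\ge1}i\beta^{k-i}\le C\beta^k$. So $E_j$ is contained in the event of part (b) when $L$ is large enough.

Condition on $(v_i)_{i\ge2}$ in $E$. The values of $v_1$ that give $E_j$ lie in a fixed bounded set, because $|Y|\le C$ there. They form a set whose volume is a positive constant times $\beta^{jq}|\det A_+|^{1-j}$, that is, a positive constant times $M(\beta)^{-j}$. The density of $v_1$ is bounded below on bounded sets. Hence $\mathbb P(E_j)\ge K_2M(\beta)^{-j}$. ∎

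**Lemma 7.** If $f(2j)\le Kf(j)$ for all $j\ge1$, then (1) holds with $C=8eK^3$.

*Proof.* Let $X$ be a Gaussian vector with any mean and with covariance $W\neq0$. For $c>0$,
$$\mathbb Ee^{-c|X|^2}\le\det(I+2cW)^{-1/2}\le(2c\operatorname{tr}W)^{-1/2}.$$
Markov's inequality with $c=1/(2\varepsilon\operatorname{tr}W)$ gives
$$\mathbb P\big(|X|^2\le\varepsilon\operatorname{tr}W\big)\le\sqrt{e\varepsilon}. \tag{13}$$

Let $j\ge1$ and $t\ge2j-2$. For smaller $t$, the event $\{\alpha(t)\ge2j-1\}$ is empty. On this event we have $\hat x(t)=m(t-j,t)$ and $\alpha(t-j+1)\ge j$. The latter condition is $\mathcal F_{t-j}$-measurable by P1. Conditionally on $\mathcal F_{t-j}$, the covariance of $x(t)$ has trace $f(j)$. So (13) gives
$$\mathbb P\big(|\Delta(t)|^2>\varepsilon f(j)\big)\ge\mathbb P(\alpha(t)\ge2j-1)-\sqrt{e\varepsilon}\;\mathbb P(\alpha(t-j+1)\ge j).$$
Multiply by $f(j)-f(j-1)$, and sum over all such $j$ and $t<T$. We obtain
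$$\frac1\varepsilon\sum_{t<T}\mathbb E|\Delta(t)|^2\ge\sum_{t<T}\mathbb E\Big[f\big(\lceil\alpha(t)/2\rceil\big)-\sqrt{e\varepsilon}\,f(\alpha(t))\Big]\ge\Big(\frac1K-\sqrt{e\varepsilon}\Big)\sum_{t<T}\mathbb Ef(\alpha(t)).$$
The choice $\varepsilon=1/(4eK^2)$ proves the lemma. ∎
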